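\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbq}{\mathfrak q}
\newcommand{\bbr}{\mathfrak r}
\newcommand{\bbs}{\mathfrak s}
\newcommand{\bbf}{\mathfrak f}
\newcommand{\bbg}{\mathfrak g}
\newcommand{\Lq}{L^{\bbq}}
\newcommand{\Lr}{L^{\bbr}}
\newcommand{\Hamil}{\mathbf H}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\scpr}[2]{\langle #1,#2\rangle}

\title{On $L^q$--$L^r$ Convergence of the Hamiltonian Monte Carlo\\ for Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
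We ask when exact Hamiltonian Monte Carlo, started in $\Lq$, converges in a stronger norm $\Lr$. We consider log-concave targets $e^{-U}$ and even, convex, nondegenerate kinetic energies $K$ of superlinear power growth, under a growth condition on the Hessians. Some law of the integration time gives such convergence if and only if $K(p)$ is comparable at infinity to the symmetrized Legendre transform $U^*(p)+U^*(-p)$. Otherwise, for every law, some density in $\Lq$ has no iterate in any $\Lr$ with $\bbr>\bbq$. For the radial energies $(1+|q|^2)^{a/2}$ and $(1+|p|^2)^{b/2}$, $a,b>1$, and a law independent of $R$, the best possible mixing time from $L^2$ norm $e^R$ has order $R^{1-b+b/a}$ if $1/a+1/b>1$, at most $\log R$ if $1/a+1/b=1$, and $R/\log R$ if $1/a+1/b<1$.
\end{abstract}

\noindent\textbf{Keywords:} Hamiltonian Monte Carlo, $\Lq$ spaces, lower bounds, Legendre transform, brake orbits

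\section{Introduction}

Hamiltonian Monte Carlo (HMC)~\cite{DKPR} samples a target density $\bbf\propto e^{-U}$ on $\bbQ=\Real^d$ with the help of an auxiliary density $\bbg\propto e^{-K}$ on $\bbP=\Real^d$. A step from $q$ draws, independently, a momentum $p$ from $\bbg$ and a time $t$ from a law $\nu$ on $(0,\infty)$. It follows the motion $H_t(q,p)=(Q_t,P_t)$ of the energy $\Hamil(q,p)=U(q)+K(p)$ and returns $Q_t$. A fixed integration time is the case of a point mass $\nu$. For even $K$ the step acts on densities by
\begin{equation}\label{eq:T}
\cT h(q)=\int_0^\infty\!\!\int_\bbP (h\cdot\bbg)\circ H_t(q,p)\,dp\,d\nu(t).
\end{equation}

Ghosh, Lu and Nowicki~\cite{GLN} studied this operator for an arbitrary $\bbg$. Assuming self-adjointness and a coverage property, they proved that the iterates of $h\in\Lq$ converge in the same space $\Lq$, strongly for $2\le\bbq<\infty$ and weakly for $1<\bbq<2$. Here we ask whether the exponent in the conclusion can be raised. For the Langevin diffusion it can, as soon as the target satisfies a logarithmic Sobolev inequality~\cite{Gross}. The same is true of the underdamped diffusion for convex potentials with a Hessian growth condition~\cite{LiLu}. This property is the reason why these processes forget an initial R\'enyi divergence $R$ in time $O(\log R)$.

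For HMC with Gaussian momenta and a bounded Hessian, upper bounds in entropy or R\'enyi divergence are given in~\cite{Mon,BMW,ZAC}. Lower bounds are known for the bouncy particle and Zigzag samplers~\cite{MW,LuLuo}, which move too slowly in the tails. For light tails, the leapfrog version of HMC fails through numerical instability~\cite{LBBG}. To avoid both slow motion and instability, it was proposed in~\cite{LFR} to make $\nabla K\circ\nabla U$ grow linearly. The kinetic energy $U^*(p)+U^*(-p)$ was proposed for optimization in~\cite{MPTOD}.

We show that this duality is forced on the exact motion, where no numerical instability exists. A kinetic energy that is too small makes the motion slow. One that is too large creates trajectories of arbitrarily high energy which start at rest and are again at rest almost exactly at the prescribed time. Resampling the momentum removes no energy from them, and randomizing the time does not repair this. We are not aware of an earlier necessary and sufficient condition on the pair $(\bbf,\bbg)$ for a gain of integrability.

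\section{Results}

We normalize $\int\bbf=\int\bbg=1$ and, after a translation, $U(0)=\min U=0$ and $K(0)=0$. As in~\cite{GLN}, $\|h\|_\bbq^\bbq=\int_\bbQ|h/\bbf|^\bbq\,\bbf$. Put
\[
U^*(p)=\sup_q\,(p\cdot q-U(q)),\qquad \Lambda(p)=U^*(p)+U^*(-p)\in[0,\infty],
\]
\[
A(E)=1+\max_{U\le E}\|\nabla^2U\|,\qquad B(E)=1+\max_{K\le E}\|\nabla^2K\|,\qquad \omega(E)=\sqrt{A(E)B(E)}.
\]
The following \textbf{assumptions} hold throughout:
\begin{itemize}
\item[(A1)] $U$ and $K$ are convex and of class $C^2$, and $K$ is even;
\item[(A2)] $\beta K\le p\cdot\nabla K\le\bar\beta K$ outside a ball, for some $1<\beta\le\bar\beta$, and $\nabla^2K(p)\ge c(1+|p|)^{-m}I$ everywhere, for some $c,m>0$;
\item[(A3)] $\omega(E)=o(E)$ as $E\to\infty$.
\end{itemize}

\begin{thm}\label{thm:main}
Under (A1)--(A3) the following are equivalent.
\begin{itemize}
\item[(a)] $\cT^n\Lq\subset\Lr$ for some law $\nu$, some $n\ge1$ and some $1\le\bbq<\bbr\le\infty$.
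\item[(b)] $C^{-1}\Lambda\le K\le C\Lambda$ outside a ball, for some $C$.
\item[(c)] Let $\nu$ be uniform on $[T,2T]$, with $T$ small enough. Then there is $\rho<1$ such that for all $1<\bbq<\bbr<\infty$, all $h\in\Lq$ and all $n\ge n_0(\bbq,\bbr)$,
\[
\Big\|\cT^nh-\bbf\int h\Big\|_\bbr\le C_{\bbq,\bbr}\,\rho^n\|h\|_\bbq .
\]
\end{itemize}
If (b) fails, then for every $\nu$ and every $1\le\bbq<\infty$ there is a probability density $h\in\Lq$ such that $\cT^nh\notin\Lr$ for all $n$ and all $\bbr>\bbq$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:gain}, (a) forces one step to remove a fixed fraction of a large $\log\|h\|_2$. Testing this on exponential tilts gives the first inequality of (b) (Corollary~\ref{cor:small}). Testing it near trajectories from rest to rest gives the second (Corollary~\ref{cor:large}). Under (b), Lemma~\ref{lem:ends} applies with $\kappa=1$, and Proposition~\ref{prop:upper} gives (c). Clearly (c) implies (a).

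If (a) fails, positivity of $\cT$ gives probability densities $h_{n,j}\in\Lq$ with $\cT^nh_{n,j}\notin L^{\bbq+1/j}$. Take for $h$ a mixture of all of them with positive, sufficiently rapidly decreasing weights.
\end{proof}

Let $N(R)$ be the least $n$ such that $\|\cT^nh\|_2\le2$ for every probability density with $\|h\|_2\le e^R$, and $N(R)=\infty$ if there is no such $n$.

\begin{thm}\label{thm:rates}
Let $U=(1+|q|^2)^{a/2}-1$ and $K=(1+|p|^2)^{b/2}-1$, with $a,b>1$ and $d\ge1$. Put $a'=a/(a-1)$ and
\[
N_*(R)=\begin{cases}R^{1-b/a'}&\text{if }b<a',\\ \log R&\text{if }b=a',\\ R/\log R&\text{if }b>a'.\end{cases}
\]
If $b\ne a'$, then for every $\nu$ we have $N(R)\ge c_\nu N_*(R)$ for all large $R$. In all three cases, if $\nu$ is uniform on $[T,2T]$ with $T$ small enough, then $N(R)\le C_TN_*(R)$ for all large $R$.
\end{thm}

\begin{proof}
These energies satisfy (A1)--(A3), and $\Lambda(p)\asymp|p|^{a'}$ at infinity. The lower bounds are Corollary~\ref{cor:slow} and Proposition~\ref{prop:radial}. The upper bounds follow from Proposition~\ref{prop:upper}. Its hypothesis is supplied by Lemma~\ref{lem:ends} with $\kappa=b/a'$ if $b\le a'$, and by Corollary~\ref{cor:fast} if $b>a'$.
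\end{proof}

\begin{rem}\
\begin{itemize}
\item For Gaussian momenta, (A3) means $\|\nabla^2U\|=o(U^2)$. If also $U$ is even, (b) means $U\asymp|q|^2$ at infinity. Thus for the strongly convex $U=|q|^2+|q|^4$ the exponent in~\cite{GLN} cannot be raised at all, although the Langevin diffusion is hypercontractive.
\item The transition in Theorem~\ref{thm:rates} is continuous from one side only. The power of $R$ tends to $0$ as $b$ increases to $a'$, and jumps to $1$ as soon as $b$ exceeds $a'$.
\item No coverage property is assumed. The negative statements hold for fixed and for random times, provided $\nu$ does not depend on the position, the step or $R$. The positive statements are proved only for the uniform law. We do not know whether (A3) can be dropped.
\end{itemize}
\end{rem}

\section{The gain of $\cT$ in $L^2$}

Let $d\pi=\bbf\,dq$ and $d\mu=\bbf\bbg\,dq\,dp$. From now on we identify $h$ with the likelihood $\varphi=h/\bbf$. Norms and $\scpr{\cdot}{\cdot}$ then refer to $\pi$, and \eqref{eq:T} becomes
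\[
\cT\varphi(q)=\iint\varphi(Q_t)\,\bbg\,dp\,d\nu .
\]
This is a positive contraction of every $\Lq$, $1\le\bbq\le\infty$. It is self-adjoint, because $(q,p)\mapsto(Q_t,-P_t)$ is an involution preserving $\mu$ (see~\cite{GLN}).

A convex $V$ with $\int e^{-V}<\infty$ grows at least linearly. In particular the motion exists for all times. By (A2),
\begin{equation}\label{eq:doubling}
p\cdot\nabla K(p)\le\bar\beta K(p)+C,\qquad K(\lambda p)\le C_\lambda(1+K(p)).
\end{equation}
The constants $c,C>0$ may depend on $U,K,\nu$ and may change from line to line.

For $0\le\varphi\in L^2$ with $\int\varphi\,d\pi=1$ define the \emph{size} and the \emph{gain}
\[
R(\varphi)=\log\|\varphi\|_2,\qquad G(\varphi)=R(\varphi)-R(\cT\varphi).
\]

\begin{lem}\label{lem:gain}
If $1<R(\varphi)\le R$, then $N(R)\ge(R(\varphi)-1)/G(\varphi)$. If (a) holds for the law $\nu$, then
\begin{equation}\label{eq:linear}
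R(\varphi)\le C(1+G(\varphi))\qquad\text{for all }\varphi .
\end{equation}
\end{lem}

\begin{proof}
Since $\|\cT^n\varphi\|_2^2=\scpr{\cT^{n-1}\varphi}{\cT^{n+1}\varphi}$, the sequence $R(\cT^n\varphi)$ is convex. Hence $R(\cT^n\varphi)\ge R(\varphi)-nG(\varphi)$, which gives the first claim.

Under (a), $\cT^n:\Lq\to\Lr$ is bounded by the closed graph theorem. Interpolation with the $L^1$ or the $L^\infty$ contraction makes $\cT^n:L^\bbs\to L^2$ bounded for some $\bbs<2$. H\"older's inequality then gives $R(\cT^n\varphi)\le(2-2/\bbs)R(\varphi)+C$, and $2-2/\bbs<1$.
\end{proof}

Fix $t_*>0$ such that $\nu([t_*-r,t_*+r])\ge cr$ for $0<r\le1$. To find it, bisect repeatedly a compact interval of positive mass, always keeping a closed half of larger mass.

\begin{lem}\label{lem:tube}
Let $E\ge2$, $L\ge1$, and let $S\subset\bbQ$ be a ball of radius $r\le1$. Suppose that
\[
|\Hamil(q,p)-E|\le1\quad\text{and}\quad K(P_t)\le L\qquad\text{whenever }q\in S,\ |p|\le r,\ |t-t_*|\le r .
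\]
Then $\varphi=1_S/\pi(S)$ satisfies $|R(\varphi)-E/2|+G(\varphi)\le C(L+\log(E/r))$.
\end{lem}

\begin{proof}
We have $\pi(S)\asymp r^de^{-E}$, which gives the estimate of $R(\varphi)$. The trajectories in the hypothesis end in $S'=\{E-1-L\le U\le E+1\}$, and $\pi(S')\le CE^de^{L-E}$. The estimate of $G(\varphi)$ follows from
\[
cr^{d+1}\le\scpr{\varphi}{\cT1_{S'}}=\scpr{\cT\varphi}{1_{S'}}\le\|\cT\varphi\|_2\,\pi(S')^{1/2}.\qedhere
\]
\end{proof}

\section{Exponential tilts and the lower bound on $K$}

Let $M(\xi)=\log\int e^{\xi\cdot q}d\pi$. When $M(\xi)<\infty$ put $\varphi_\xi=e^{\xi\cdot q/2-M(\xi/2)}$, so that
\[
R(\varphi_\xi)=\tfrac12M(\xi)-M(\xi/2).
\]

\begin{lem}\label{lem:tilt}
If $M(\xi)<\infty$, then $G(\varphi_\xi)\le C(1+K(\xi))$.
\end{lem}

\begin{proof}
The function $V(q,p)=\Hamil(q,p)-\xi\cdot q+U^*(\xi)$ is convex and has minimum $0$ at some point $z_0$. The probability measure $\mu_\xi\propto\varphi_\xi^2\mu$ has density proportional to $e^{-V}$. From $V\le(z-z_0)\cdot\nabla V$ and integration by parts we get $\int V d\mu_\xi\le2d$. So $\mu_\xi\{V\le4d\}\ge1/2$.

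Choose $t_1$ with $\nu((0,t_1])\ge1/2$. Start in $\{V\le4d\}$ and let $X=\max_{0\le s\le t_1}|\xi\cdot(Q_s-q)|$. Conservation of $\Hamil$ gives $K(P_s)\le V(Q_s,P_s)\le4d+X$. By convexity and evenness of $K$, for $\lambda=2\bar\beta t_1$,
\[
\lambda|\xi\cdot\nabla K(P_s)|\le K(\lambda\xi)+P_s\cdot\nabla K(P_s)\le C(1+K(\xi))+\bar\beta X .
\]
As $\dot Q=\nabla K(P)$, integration gives $X\le C(1+K(\xi))+X/2$. Therefore
\[
e^{-G(\varphi_\xi)}\ge\frac{\scpr{\varphi_\xi}{\cT\varphi_\xi}}{\|\varphi_\xi\|_2^2}=\iint e^{\xi\cdot(Q_t-q)/2}\,d\mu_\xi\,d\nu\ge\tfrac14e^{-C(1+K(\xi))}.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:small}
If \eqref{eq:linear} holds, then $\Lambda\le CK$ outside a ball.
\end{cor}

\begin{proof}
We use a dyadic form of Herbst's argument. On the open convex set $\{M<\infty\}$, which contains $0$, Lemma~\ref{lem:tilt} and \eqref{eq:linear} give
\[
M(\xi)\le2M(\xi/2)+C(1+K(\xi)).
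\]
By Fatou's lemma $M$ would tend to infinity at a boundary point of that set, so $M$ is finite everywhere. For large $\xi$ iterate the inequality until $\xi/2^j$ first enters the ball of (A2). Then $2^j\le C|\xi|$, and $K(\xi/2^i)\le2^{-i\beta}K(\xi)$ for $i<j$. Since $\beta>1$,
\[
M(\xi)\le C2^j+C\sum_{i<j}2^i\big(1+2^{-i\beta}K(\xi)\big)\le CK(\xi).
\]
Finally $U^*\le2M+C$. Indeed, given $x$, restrict the integral defining $M(\xi)$ to the points $q=(x+y)/2$ with $|y|\le1$ and $\xi\cdot y\ge0$. There $\xi\cdot q-U(q)\ge\frac12(\xi\cdot x-U(x))-C$.
\end{proof}

\begin{cor}\label{cor:slow}
For the energies of Theorem~\ref{thm:rates}, $N(R)\ge cR^{1-b/a'}$ for large $R$.
\end{cor}

\begin{proof}
By Laplace's method $M(\xi)\sim c_0|\xi|^{a'}$ with $c_0>0$, so $R(\varphi_\xi)\sim c_0(\frac12-2^{-a'})|\xi|^{a'}$. Choose $\xi$ with $R(\varphi_\xi)=R$. Then $G(\varphi_\xi)\le CR^{b/a'}$, and Lemma~\ref{lem:gain} applies.
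\end{proof}

\section{Brake orbits and the upper bound on $K$}

A trajectory joining two states with $p=0$ is called a \emph{brake orbit}. Such orbits go back to Seifert~\cite{Sei}. Large periodic orbits of a prescribed period were found by Rabinowitz~\cite{Rab} for uniformly superquadratic Hamiltonians. We know only that $K/\Lambda$ is large along one sequence, and this provides no a priori bounds. We obtain them from Struwe's monotonicity method~\cite{Str}, at the price of a small error in the time.

We use the following form of the mountain pass theorem~\cite[Theorem~4.3]{MaW}. Let $\Phi$ be a $C^1$ function on a Banach space. Let $\gamma=\inf_\Gamma\max_\Gamma\Phi$, over the paths $\Gamma$ joining two given points, and suppose that $\Phi<\gamma$ at both points. If $\eta>0$ is small and $\max_\Gamma\Phi\le\gamma+\eta$, then there is $v$ with
\begin{equation}\label{eq:MP}
\Phi(v)\ge\gamma-\eta,\qquad \operatorname{dist}(v,\Gamma)\le\sqrt\eta,\qquad\|\Phi'(v)\|\le\sqrt\eta .
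\end{equation}

\begin{prop}\label{prop:brake}
Suppose that $\limsup_{|p|\to\infty}K(p)/\Lambda(p)=\infty$. Then there are trajectories of arbitrarily large energy $E$ with $P_0=0$ and $P_t=0$ for some $t$ satisfying $|t-t_*|\le1/E$.
\end{prop}

\begin{proof}
Fix a large integer $k$. Put $\tau_0=t_*/k$ and $J=[\tau_0/2,\tau_0]$. By the hypothesis and \eqref{eq:doubling} there is $\xi$ with $|\xi|>4/\tau_0$ and $K(\tau_0\xi/8)>\Lambda(\xi)$.

\emph{Step 1: regularization.} For $0<\eps\le1$ let
\[
K_\eps(p)=\min_y\Big(K(y)+\frac{|p-y|^2}{2\eps}\Big),\qquad
U_\eps(q)=\min_y\Big(U(y)+\frac{\eps|y|^2}2+\frac{|q-y|^2}{2\eps}\Big).
\]
These Moreau envelopes are nonnegative and convex, vanish at $0$, and have Lipschitz gradients. Also $U_\eps$ is strongly convex, so $\nabla U_\eps$ has the Lipschitz inverse $\nabla U_\eps^*$. As $\eps\to0$ they converge pointwise to $K$ and $U$. By convexity they and their gradients converge locally uniformly. We have $K_\eps\le K$, and $U_\eps^*=(U+\eps|\cdot|^2/2)^*+\eps|\cdot|^2/2$ gives
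\begin{equation}\label{eq:Ueps}
|w|-C\le U_\eps^*(w)\le U^*(w)+\eps|w|^2/2,
\end{equation}
with $C$ independent of $\eps$.

\emph{Step 2: the action of a momentum path.} For $\tau\in J$ and $p\in W_0^{1,2}([0,1];\Real^d)$ put $q=\nabla U_\eps^*(-p'/\tau)$ and
\[
\Phi_\tau(p)=\tau\int_0^1\big(U_\eps^*(-p'/\tau)-K_\eps(p)\big)ds,\qquad
\mathcal E_\tau(p)=\int_0^1\big(U_\eps(q)+K_\eps(p)\big)ds .
\]
The derivative of $\Phi_\tau$ is globally Lipschitz and equals
\begin{equation}\label{eq:der}
\Phi_\tau'(p)\psi=\int_0^1\Big(\tau\int_0^s\nabla K_\eps(p)-q(s)\Big)\cdot\psi'(s)\,ds .
\end{equation}
At a critical point $q'=\tau\nabla K_\eps(p)$ and $p'=-\tau\nabla U_\eps(q)$. So a critical point is a brake orbit of $U_\eps+K_\eps$, of duration $\tau$ and energy $\mathcal E_\tau(p)$.

For fixed $p$, the function $\tau\mapsto\Phi_\tau(p)$ is convex with derivative $-\mathcal E_\tau(p)$. Hence it is nonincreasing, and
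\begin{equation}\label{eq:mono}
\Phi_{\tau-\delta}(p)\ge\Phi_\tau(p)+\delta\,\mathcal E_\tau(p).
\end{equation}

Let $\bar p(s)=\frac12\tau_0\min(s,1-s)\,\xi$, so that $\max|\bar p|>1$. By \eqref{eq:Ueps} and Jensen's inequality, for small $\eps$,
\[
\Phi_\tau(\bar p)\le\Phi_{\tau_0/2}(\bar p)\le\frac{\tau_0}2\Big(\frac{\Lambda(\xi)+\eps|\xi|^2}2-K_\eps(\tau_0\xi/8)\Big)<0=\Phi_\tau(0).
\]
If $\max|p|=1$, then $\int|p'|\ge2$, and so $\Phi_\tau(p)\ge2-C\tau_0\ge1$, because $k$ is large. Let $\gamma(\tau)$ be the mountain pass value of $\Phi_\tau$ between $0$ and $\bar p$. It is nonincreasing on $J$. Using the straight path for the upper bound, we get
\[
1\le\gamma(\tau)\le\bar\gamma:=\tau_0(\Lambda(\xi)+|\xi|^2).
\]

\emph{Step 3: a critical point of controlled energy.} Let $\gamma$ be differentiable at an interior point $\tau$ of $J$. We claim that $\Phi_\tau$ has a critical point with value $\gamma(\tau)$ and energy at most $4|\gamma'(\tau)|+8$.

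Multiply the norm by a constant so that $\Phi_\tau'$ is $1$-Lipschitz. For small $\delta>0$ put $\eta=(|\gamma'(\tau)|+2)\delta$. There is a path $\Gamma$ with
\[
\max_\Gamma\Phi_\tau\le\max_\Gamma\Phi_{\tau-\delta}\le\gamma(\tau-\delta)+\delta\le\gamma(\tau)+\eta .
\]
Take $v$ as in \eqref{eq:MP} for $\Phi_\tau$, and let $p_\delta$ be a point of $\Gamma$ nearest to $v$. Then $\|\Phi_\tau'(p_\delta)\|\le2\sqrt\eta$ and $|\Phi_\tau(p_\delta)-\gamma(\tau)|\le3\eta$. By \eqref{eq:mono},
\[
\mathcal E_\tau(p_\delta)\le4\eta/\delta=4|\gamma'(\tau)|+8 .
\]
So the associated $q_\delta$, and with them $p_\delta'=-\tau\nabla U_\eps(q_\delta)$, are bounded in $L^2[0,1]$. Along a sequence $\delta\to0$, the $p_\delta$ converge uniformly and the means of $q_\delta$ converge. By \eqref{eq:der}, the $L^2$ distance from $q_\delta-\tau\int_0^s\nabla K_\eps(p_\delta)$ to the constants tends to zero. Hence $q_\delta$ converges in $L^2$, and so does $p_\delta'$. The limit is the required critical point.

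\emph{Step 4: the choice of $\tau$.} The integral of $4|\gamma'|+8$ over $J$ is at most $4\bar\gamma+4\tau_0$, whereas $\int_Jd\tau/(\tau_0-\tau)=\infty$. So there is $\delta_0>0$, independent of $\eps$, such that some point of differentiability $\tau\in(\tau_0/2,\tau_0-\delta_0)$ satisfies $4|\gamma'(\tau)|+8\le1/(k(\tau_0-\tau))$. The orbit of Step~3 and its energy $E$ then obey
\begin{equation}\label{eq:orbit}
E\le\frac1{t_*-k\tau}\le\frac1{k\delta_0},\qquad 1\le\tau_0\max_s\,q(s)\cdot\nabla U_\eps(q(s)).
\end{equation}
The last inequality follows from $\gamma(\tau)\ge1$ and $U_\eps^*(\nabla U_\eps(q))\le q\cdot\nabla U_\eps(q)$.

By the first inequality these orbits stay in a bounded set as $\eps\to0$. A subsequence converges uniformly to a brake orbit of $\Hamil$, of some duration $\tau$, which satisfies \eqref{eq:orbit} with $U$ in place of $U_\eps$. Since $K$ is even, time reversal shows that its momentum vanishes at all multiples of $\tau$. Take $t=k\tau$, so that $0\le t_*-t\le1/E$. Finally $\max q\cdot\nabla U(q)\ge k/t_*$ on this orbit, so $E\to\infty$ as $k\to\infty$.
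\end{proof}

\begin{cor}\label{cor:large}
If $\limsup_{|p|\to\infty}K/\Lambda=\infty$, then for arbitrarily large $E$ there is $\varphi$ with
\[
|R(\varphi)-E/2|+G(\varphi)\le C(\omega(E+1)+\log E)=o(E).
\]
In particular \eqref{eq:linear} fails.
\end{cor}

\begin{proof}
Take a trajectory from Proposition~\ref{prop:brake}, starting at $(q_0,0)$. Evaluate $A,B,\omega$ at $E+1$. By (A3) we may assume $\omega\le E/4$. On the convex sets $\{U\le E+1\}$ and $\{K\le E+1\}$, a step along the negative gradient gives
\begin{equation}\label{eq:grad}
|\nabla U|^2\le2AU,\qquad|\nabla K|^2\le2BK.
\end{equation}
So both gradients are at most $E^2$ there, and $\sqrt{K(P_s)}$ is $\omega\sqrt E$-Lipschitz along our trajectory. Hence $K(P_s)\le4\omega^2/E\le\omega$ for $|s-t_*|\le1/E$.

Let $r=E^{-4}e^{-(t_*+1)\omega}$. A second trajectory with $|q-q_0|\le r$ and $|p|\le r$ has energy within $1$ of $E$. Let $(\Delta Q,\Delta P)$ be the difference of the two, and $Y=\sqrt A\,|\Delta Q|+\sqrt B\,|\Delta P|$. Then $\dot Y\le\omega Y$ and $Y(0)\le2\omega r$. Thus $|\Delta P|\le E^{-3}$ up to time $t_*+1$. Lemma~\ref{lem:tube} now applies with $L=\omega+1$.
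\end{proof}

\section{The operator $\cT$ for a uniformly distributed time}

In this section $\nu$ is uniform on $[T,2T]$. Fix a smooth $\chi:\Real\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $E\ge2$ split $\cT=\cT_E'+\cT_E''$, where
\[
\cT_E'\varphi=\int_\bbP F\,\bbg\,dp,\qquad F=\chi(\Hamil-E)\int\varphi(Q_t)\,d\nu .
\]
Both parts are self-adjoint, for the same reason as $\cT$. The low energy part is handled by the velocity averaging argument of~\cite{GLPS,DL}, which we repeat to track the constants.

\begin{lem}\label{lem:low}
The operator $\cT_E'$ is compact on $L^2$, and $\|\cT_E'\|_{2\to\bbs}\le e^{CE}$ for some $\bbs>2$ depending only on $d$.
\end{lem}

\begin{proof}
By density take $\varphi$ smooth with $\|\varphi\|_2=1$. Then $F$ is $C^1$, is supported in $\{\Hamil\le E+1\}$, and satisfies
\[
\nabla K\cdot\nabla_qF=F_1+\operatorname{div}_pF_2,\qquad
F_1=\chi(\Hamil-E)\,\frac{\varphi(Q_{2T})-\varphi(Q_T)}T,\quad F_2=F\,\nabla U .
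\]
By (A3) and \eqref{eq:grad}, the first two derivatives of $U$ and $K$ are at most $CE^2$ on the support. By invariance of $\mu$, the norms of $F,F_1,F_2$ in $L^2(dq\,dp)$ are therefore at most $e^{CE}$.

Take the Fourier transform in $q$, at a frequency $|\xi|\ge1$. Put $v(p)=\nabla K(p)\cdot\xi/|\xi|$ and $\theta=|\xi|^{-2/5}$. The equation gives
\[
\int\hat F\bbg\,dp=\int\frac{\theta\bbg}{\theta+iv}\hat F\,dp
+\frac1{|\xi|}\int\Big(\frac{\bbg}{\theta+iv}\hat F_1-\nabla_p\frac{\bbg}{\theta+iv}\cdot\hat F_2\Big)dp .
\]
By (A2), $\bbg^2\le C(1+|p|)^{-d}\,\partial v$, where $\partial$ is the derivative in the direction $\xi/|\xi|$. Integrating first along that direction gives $\int\theta^2\bbg^2/(\theta^2+v^2)\,dp\le C\theta$. Since $\sqrt\theta=|\xi|^{-1}\theta^{-2}=|\xi|^{-1/5}$, the Cauchy--Schwarz inequality bounds the right side by
\[
CE^2|\xi|^{-1/5}\,\big\|(\hat F,\hat F_1,\hat F_2)(\xi,\cdot)\big\|_{L^2(dp)} .
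\]
So $\cT_E'\varphi$ has norm at most $e^{CE}$ in $W^{1/5,2}(\Real^d)$, and it is supported in $\{U\le E+1\}$. As $\bbf$ is bounded, the theorems of Sobolev and Rellich finish the proof.
\end{proof}

\begin{lem}\label{lem:ends}
Suppose that $K\le C(1+\Lambda)$, $\Lambda(2p)\le C(1+\Lambda(p))$, and $\Lambda^\kappa\le C(1+K)$ for some $0<\kappa\le1$. If $T$ is small enough, then $\|\cT_E''\|_{2\to2}\le Ce^{-cE^\kappa}$.
\end{lem}

\begin{proof}
Consider a trajectory on $[0,t]$, where $T\le t\le2T\le1/2$, and put $D=1+\Lambda(P_0)+\Lambda(P_t)$. We first show that $\Hamil\le C_TD$. Let $\bar K=K(P_s)$ be the maximum of $K$ on the trajectory. Differentiating $P\cdot Q$ and using $Q\cdot\nabla U(Q)=U(Q)+U^*(-\dot P)$, we get
\[
t\,\Hamil+\int_0^tU^*(-\dot P)=\int_0^t\big(K(P)+P\cdot\nabla K(P)\big)+P_0\cdot Q_0-P_t\cdot Q_t .
\]
At each end, $|P\cdot Q|\le\frac t4(U(Q)+\Lambda(4P/t))\le\frac t4\Hamil+C_TD$. Hence
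\begin{equation}\label{eq:virial}
\tfrac12t\,\Hamil+\int_0^tU^*(-\dot P)\le(1+\bar\beta)\,t\bar K+C_TD .
\end{equation}
Jensen's inequality with $U^*(0)=0$, followed by midpoint convexity, gives
\begin{align*}
\int_0^sU^*(-\dot P)&\ge tU^*\Big(\frac{P_0-P_s}t\Big)\ge2tU^*\Big(-\frac{P_s}{2t}\Big)-tU^*\Big(-\frac{P_0}t\Big),\\
\int_s^tU^*(-\dot P)&\ge tU^*\Big(\frac{P_s-P_t}t\Big)\ge2tU^*\Big(\frac{P_s}{2t}\Big)-tU^*\Big(\frac{P_t}t\Big).
\end{align*}
Since $2t\le1$, the sum is at least $\Lambda(P_s)-C_TD\ge c_0\bar K-C_TD$, with $c_0>0$ independent of $T$. If $2(1+\bar\beta)T\le c_0$, then \eqref{eq:virial} yields $\Hamil\le C_TD$.

So on $\{\Hamil\ge E\}$ one of $P_0,P_t$ lies in $Z=\{K\ge cE^\kappa-C\}$. Under $\mu$, position and momentum are independent at both times. The Cauchy--Schwarz inequality therefore gives
\[
|\scpr{\psi}{\cT_E''\varphi}|\le\iint|\psi(Q_0)\varphi(Q_t)|\big(1_Z(P_0)+1_Z(P_t)\big)d\mu\,d\nu\le2\|\psi\|_2\|\varphi\|_2\Big(\int_Z\bbg\Big)^{1/2}.
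\]
Finally $\int_Z\bbg\le Ce^{-cE^\kappa}$, because $e^{-K/2}$ is integrable.
\end{proof}

\begin{prop}\label{prop:upper}
Suppose that $\|\cT_E''\|_{2\to2}\le Ce^{-c\ell(E)}$ for large $E$. If $\ell(E)=\log E$, or $\ell(E)=E^\kappa$ with $0<\kappa<1$, then $N(R)\le CR/\ell(R)$ for large $R$. If $\ell(E)=E$, then $N(R)\le C\log R$ for large $R$, and the estimate in (c) holds.
\end{prop}

\begin{proof}
The operator $\cT$ is compact on $L^2$, being a norm limit of the $\cT_E'$. If $\cT\varphi=\pm\varphi$, then $\iint|\varphi(Q_t)\mp\varphi(q)|^2d\mu\,d\nu=0$. By continuity in $L^2(\mu)$, $\varphi(Q_t)$ is independent of $t\in[T,2T]$, so $\varphi(q)$ is invariant under the motion. Thus $\nabla K(p)\cdot\nabla\varphi(q)=0$ in distributions. As $\nabla K$ is onto, $\varphi$ is constant. Consequently $\cT$ has $L^2$ norm at most some $\rho\in(0,1)$ on functions of mean zero.

By duality and H\"older's inequality, Lemma~\ref{lem:low} gives $\|\cT_E'\varphi\|_2\le e^{CE+2x/\bbs}$ when $R(\varphi)=x$. Take for $E$ a small fixed multiple of $x$. Then $G(\varphi)\ge c\ell(x)$ for all $x$ above some $x_0$. So a size $x\ge2x_0$ is halved in at most $Cx/\ell(x)$ steps. Below $2x_0$, the contraction by $\rho$ finishes in a bounded number of steps. Summing over dyadic sizes gives the bounds on $N(R)$.

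Let now $\ell(E)=E$ and $\|\varphi\|_2=1$. For large $y$ take for $E$ a small fixed multiple of $\log y$. Then, for some $\eta>0$,
\[
\pi\{|\cT\varphi|>2y\}\le(e^{CE}/y)^\bbs+Ce^{-2cE}y^{-2}\le Cy^{-2-\eta}.
\]
So $\cT:L^2\to L^{2+\eta/2}$ is bounded. By interpolation with $L^1$ and $L^\infty$, one step lowers $1/\bbq$ by $c\min(1/\bbq,1-1/\bbq)$. Hence fixed powers of $\cT$ map $\Lq$ to $L^2$ and $L^2$ to $\Lr$ boundedly. Placing the contraction by $\rho$ between them proves the estimate in (c).
\end{proof}

\section{Radial energies with $b>a'$}

Let $U,K$ be as in Theorem~\ref{thm:rates}, with $b>a'$. The time scale of the motion at a large energy $E$ is $\sigma=E^{1/a+1/b-1}$, as in the period formula of~\cite{LFR}. It tends to zero. On a trajectory of energy $E$,
\[
|Q|+\sigma|\dot Q|\le CE^{1/a},\qquad|P|+\sigma|\dot P|\le CE^{1/b}.
\]

\begin{lem}\label{lem:occ}
Let $u>0$ and let $E$ be large. In any time interval of length $t\ge\sigma$, a trajectory of energy $E$ spends time at most $Cut$ in each of the sets $\{|P|\le uE^{1/b}\}$ and $\{|Q|\le uE^{1/a}\}$.
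\end{lem}

\begin{proof}
For a small constant $u_0$, wherever $|P|\le2u_0E^{1/b}$ we have
\begin{equation}\label{eq:transversal}
\frac d{ds}(P\cdot Q)\le P\cdot\nabla K(P)+K(P)-E\le-E/2 .
\end{equation}
We may assume $u\le u_0$. Cover the interval by $O(t/\sigma)$ pieces of length $c\sigma$. If $c$ is small, \eqref{eq:transversal} holds throughout any piece that contains a time with $|P|\le uE^{1/b}$. At such times $|P\cdot Q|\le CuE\sigma$, so they have measure at most $Cu\sigma$ in each piece. The argument for $Q$ is symmetric.
\end{proof}

\begin{cor}\label{cor:fast}
If $\nu$ is uniform on $[T,2T]$, then $\|\cT_E''\|_{2\to2}\le CE^{-1/(4b)}$ for large $E$.
\end{cor}

\begin{proof}
Split the integral of $|\psi(q)\varphi(Q_t)|$ over $\{\Hamil\ge E\}$ according to whether $|P_t|\le E^{1/(2b)}$. By Lemma~\ref{lem:occ}, this event has $\nu$-probability at most $CE^{-1/(2b)}$ for each initial point. By the Cauchy--Schwarz inequality it contributes at most $CE^{-1/(4b)}\|\psi\|_2\|\varphi\|_2$. The rest is bounded as in Lemma~\ref{lem:ends}, with $Z=\{|p|>E^{1/(2b)}\}$.
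\end{proof}

\begin{prop}\label{prop:radial}
For every $\nu$ we have $N(R)\ge cR/\log R$ for large $R$.
\end{prop}

\begin{proof}
The trajectory from $(q_0,0)$, where $U(q_0)=E$, moves on a line and next comes to rest at $-q_0$. The time $\tau(E)$ that this takes is continuous in $E$. The bound on $|\dot Q|$ gives $\tau(E)\ge c\sigma$. If $\tau(E)\ge\sigma$, then by Lemma~\ref{lem:occ} the speed exceeds $cE^{1/a}/\sigma$ for at least half of the time. So $\tau(E)\asymp\sigma$. By the intermediate value theorem, for every large $R$ there is $E\in[cR,R]$ such that $t_*=j\tau$, where $\tau=\tau(E)$ and $j\le CE$ is an integer.

Put $r=E^{-4}$ and consider a second trajectory with $|q-q_0|\le r$ and $|p|\le r$. Let $Y=E^{-1/a}|\Delta Q|+E^{-1/b}|\Delta P|$. As long as $|\Delta Q|,|\Delta P|\le1$,
\[
|\dot Y|\le C\Big(E^{1/b-1/a}(1+|P|)^{b-2}+E^{1/a-1/b}(1+|Q|)^{a-2}\Big)Y,
\]
where $(Q,P)$ is the first trajectory. Since $a-2>-1$ and $b-2>-1$, Lemma~\ref{lem:occ} bounds the integral of the bracket over $[-2\tau,2\tau]$ by $C\sigma E^{1-1/a-1/b}=C$. Hence $|\Delta Q|,|\Delta P|\le CEr$ on this interval, and the two values of $P\cdot Q$ differ by at most $CE^2r$.

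On the first trajectory $P\cdot Q$ vanishes at $0$ and at $\tau$, and \eqref{eq:transversal} holds within $c\sigma$ of both times. So on the second it vanishes at some $s_0=O(Er)$ and $s_1=\tau+O(Er)$. As $|\dot P|\le CE$, the momentum is $O(E^2r)$ at these times.

When $P\cdot Q=0$, an orthogonal map fixes $Q$ and reverses $P$. By rotational symmetry and time reversal, $|P_s|$ on the second trajectory is therefore symmetric about $s_0$ and about $s_1$. It is thus $O(E^2r)$ also at the time $s_0+j(s_1-s_0)=t_*+O(E^2r)$. Consequently $|P_t|\le CE^3r\le1$ for $|t-t_*|\le r$.

Lemma~\ref{lem:tube}, with a constant $L$, gives $\varphi$ with $R(\varphi)=E/2+O(\log E)\le R$ and $G(\varphi)\le C\log E$. Lemma~\ref{lem:gain} completes the proof.
\end{proof}

\end{document}
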